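# Underfitting bounds the size of the Cold Posterior Effect, at sharp rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The cold posterior effect (CPE) is the improvement in prediction obtained by using a posterior at temperature $T<1$. Zhang et al. (2023) attribute it to underfitting. Their theorem concerns the sign of a derivative at $T=1$, so it allows a large effect in a posterior that fits its data almost perfectly. We determine how large the effect can then be. Suppose that the Bayesian posterior has training loss at most $\varepsilon$, and average the gain from cooling over sample sizes between $N$ and $2N$, with $N$ large. For every classification model, prior and data distribution, this gain is $O(\varepsilon(1-T)/T^2)$ if the cold test loss is bounded up to a negligible tail. At fixed $T$, it is $O((\ln 1/\varepsilon)^{1-r})$ if that loss has a bounded $r$-th moment. *Both rates are optimal*, and neither involves model size or posterior concentration. Under standard data augmentation, we prove that no such bound exists.

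## 1 Introduction

Bayesian neural networks often predict better when the posterior is sharpened, for instance by raising the likelihood to a power $\lambda=1/T>1$. This is the cold posterior effect (CPE) of Wenzel et al. (2020). Bayesian updating is optimal on average when the prior and the likelihood are correct, so the effect calls for an explanation.

Some explanations blame the prior (Wenzel et al., 2020; Fortuin et al., 2022). Others blame a likelihood that overstates the label noise of curated data (Aitchison, 2021; Kapoor et al., 2022). Data augmentation (DA) has a special role, because removing it often removes the effect (Izmailov et al., 2021), though not always (Noci et al., 2021). Approximate inference can contribute as well (Cheng et al., 2026). Here we study exact inference.

For exact inference, the general results that limit the effect rely on concentration. In a fixed parametric model, possibly singular, the temperature enters the test loss only at order $1/n$ under the conditions of Watanabe (2009). McLatchie et al. (2025) prove that tempering has a vanishing effect on the predictive distribution when the posterior concentrates. They note that Bayesian neural networks do not meet their assumptions, and suggest that much weaker ones may suffice.

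Zhang et al. (2023; see also 2024) propose a principle that needs no concentration: the CPE requires underfitting. They define the CPE as a negative derivative of the test loss at $\lambda=1$. Since the training loss always decreases in $\lambda$, a slightly colder posterior then improves both losses, which is their definition of underfitting. This does not relate the *amount* of underfitting to the *size* of the effect. Their advice to remove the CPE by fitting the data better depends on such a relation.

It is not evident that a relation exists. A posterior with training loss $\varepsilon$ per sample can be of order $n\varepsilon$ nats away from its cold version. The two can therefore sit on different models, each of which memorizes the training data and generalizes in its own way. We show that their average test losses must still be close, unless the cold test loss has heavy tails, and we find the optimal rates.

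**Contributions.** **(i)** In Section 3 we bound the CPE at every temperature by the training loss of the Bayesian posterior and a tail term, with no complexity term. **(ii)** In Section 4 we prove matching lower bounds. With bounded test losses, a gain of order one first becomes possible at $T\asymp\sqrt\varepsilon$. With only a bounded mean test loss, it is possible at every $T<1$, however small $\varepsilon$ is. **(iii)** In Section 5 we show that under DA, cooling can turn chance-level predictions into nearly perfect ones, with bounded test losses and arbitrarily small training loss.

## 2 Background

### 2.1 Notation

Let $z_i=(y_i,x_i)$ be i.i.d. from a distribution $\nu$, and let $D_n=(z_1,\dots,z_n)$. The likelihood $f_\theta(z)=p(y|x,\theta)$ is jointly measurable and takes values in $[0,1]$, as in every classification model. A bounded density, such as a Gaussian with fixed variance, is covered after division by its maximum. The empirical and expected losses are
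$$\hat L(D_n,\theta)=-\frac1n\sum_{i\le n}\ln f_\theta(z_i),\qquad L(\theta)=\mathbb E_\nu[-\ln f_\theta(z)].$$
Our only standing assumption is that the prior $\pi$ gives positive mass to $\{\theta:L(\theta)<\infty\}$.

### 2.2 (Generalized) Bayesian learning

Like Zhang et al. (2023), we temper the likelihood and keep the prior fixed:
$$p_n^\lambda(d\theta)=\frac{\prod_{i\le n}f_\theta(z_i)^\lambda\,\pi(d\theta)}{Z_n(\lambda)},\qquad Z_n(\lambda)=\int\prod_{i\le n}f_\theta(z_i)^\lambda\,\pi(d\theta).$$
The Bayesian posterior is $p_n^1$. The training loss of a posterior $\rho$ is its empirical Gibbs loss, and its test loss is its Bayes loss:
$$\hat G(\rho,D_n)=\mathbb E_\rho[\hat L(D_n,\theta)],\qquad B(\rho)=\mathbb E_\nu\big[-\ln\mathbb E_\rho[f_\theta(z)]\big].$$

For a new point $z$ we use two quantities,
$$q_n(z)=\mathbb E_{p_n^\lambda}[f_\theta(z)],\qquad m_n(z)=\mathbb E_{p_n^\lambda}[f_\theta(z)^\lambda].$$
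The first is the cold prediction. The second governs the cold update, since $m_n(z_{n+1})=Z_{n+1}(\lambda)/Z_n(\lambda)$. For $\lambda\ge1$, Jensen's inequality and $f_\theta\le1$ give
$$q_n(z)^\lambda\le m_n(z)\le q_n(z).\tag{1}$$

## 3 The training loss bounds the CPE

We measure the CPE by the gain actually obtained at a given temperature.

**Definition 1.** For $N\ge1$ and $\lambda>1$, the *size of the CPE* and the *level of underfitting* are
$$\mathrm{CPE}_N(\lambda)=\frac1N\sum_{n=N}^{2N-1}\mathbb E\big[B(p_n^1)-B(p_n^\lambda)\big],\qquad \varepsilon_N=\max_{N\le n\le 2N}\mathbb E\big[\hat G(p_n^1,D_n)\big].$$
The *cold test loss* is the random variable $\ell^\lambda=-\ln q_n(z_{n+1})$, where $n$ is uniform on $\{N,\dots,2N-1\}$ and independent of the data.

The definition averages over sample sizes and measures the training loss from zero. Section 4 shows that neither choice can simply be dropped.

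Consider the *indecision* of the cold posterior on unseen data,
$$I_n=\mathbb E_{p_n^\lambda}\mathbb E_\nu\big[f_\theta(z)-f_\theta(z)^\lambda\big]=\mathbb E_\nu[q_n(z)-m_n(z)].$$
It is small when sampled models give the true label a probability near $0$ or near $1$. The models may still be wrong, and they may disagree with one another. Our first result bounds this population quantity by a training loss. The proofs for this section are in Appendix A.

**Theorem 2.** *For every $n\ge1$ and $\lambda>1$,*
$$\mathbb E\exp\Big\{\tfrac{n+1}{2}I_n-(\lambda-1)\,n\,\hat G(p_n^1,D_n)\Big\}\le2 .$$
*In particular, with probability at least $1-\alpha$,*
$$I_n\le2(\lambda-1)\hat G(p_n^1,D_n)+\frac{2\ln(2/\alpha)}{n+1}.$$

The idea is a guessing game. Train the Bayesian posterior on $n+k$ points, draw $\theta$, and mark each point with probability $1-f_\theta(z_i)^{\lambda-1}$. By symmetry, the marked set equals the last $k$ points with probability at most $\binom{n+k}{k}^{-1}$. Models that were confident on training points and undecided on new ones would beat this bound.

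Counting by symmetry is familiar from leave-one-out arguments (Haussler et al., 1994). Gibbs posteriors have also served as reference measures in PAC-Bayes bounds for bounded losses (Catoni, 2007; Rivasplata et al., 2020). Theorem 2 allows unbounded losses and holds when the generalization gap is large. It leads to our main result.

**Theorem 3.** *For every model, prior and data distribution, and all $N\ge1$, $\lambda>1$ and $t>0$,*
$$\mathrm{CPE}_N(\lambda)\le(\lambda-1)\varepsilon_N+2e^t\big(1+(\lambda-1)t\big)\Big((\lambda-1)\varepsilon_N+\frac1N\Big)+(\lambda-1)\,\mathbb E\big[\ell^\lambda\mathbf 1\{\ell^\lambda>t\}\big].\tag{2}$$
*Moreover, $\mathrm{CPE}_N(\lambda)\ge-2(\lambda-1)\varepsilon_N$.*

The tail term concerns the averaged prediction only. Individual posterior samples may have infinite test loss.

The proof uses the fact that cumulative predictive losses telescope into a log marginal likelihood (Dawid, 1984). Grünwald (2012) uses the tempered form of this identity. When $\varepsilon_N$ is small, $\ln Z_n(1)$ and $\ln Z_n(\lambda)$ differ little per sample. However, the cold marginal likelihood records $m_n$, while the learner predicts with $q_n$. Theorem 2 controls the difference.

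The same proof applies to a window $N\le n<N+W$ with $W\le N$. The first term of (2) then becomes $(N/W)(\lambda-1)\varepsilon_N$, so the window can be a vanishing fraction of $N$ as $\varepsilon_N\to0$.

**Insight 1.** Fix $\lambda>1$ and take any sequence of problems with $N\to\infty$, in which the model, prior and distribution may all change with $N$. If $\varepsilon_N\to0$ and the cold test losses are uniformly integrable, then $\mathrm{CPE}_N(\lambda)\to0$. For the average log-loss, fitting the training data can thus replace the concentration assumption of McLatchie et al. (2025).

## 4 Misspecification, heavy tails and the CPE

We now ask how much CPE the worst prior and likelihood can produce at a given level of underfitting. Taking suprema over all models, priors and distributions, define
$$\Gamma_\infty(\lambda,\varepsilon)=\limsup_{N\to\infty}\ \sup\Big\{\mathrm{CPE}_N(\lambda):\ \varepsilon_N\le\varepsilon,\ \ \mathbb E\big[\ell^\lambda\mathbf 1\{\ell^\lambda>2\}\big]\le\varepsilon\Big\},$$
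$$\Gamma_r(\lambda,\varepsilon)=\limsup_{N\to\infty}\ \sup\Big\{\mathrm{CPE}_N(\lambda):\ \varepsilon_N\le\varepsilon,\ \ \mathbb E\big[(\ell^\lambda)^r\big]\le1\Big\}.$$
The first class has cold test losses bounded by $2$, up to a negligible tail. The proofs for this section are in Appendix B.

**Theorem 4.**

*(a) If $\lambda>1$, $0<\varepsilon\le\frac12$ and $(\lambda-1)\varepsilon\le\frac12$, then*
$$\tfrac1{20}\,\lambda(\lambda-1)\,\varepsilon\ \le\ \Gamma_\infty(\lambda,\varepsilon)\ \le\ 30\,\lambda(\lambda-1)\,\varepsilon .$$

*(b) For fixed $\lambda>1$ and $1\le r<\infty$, as $\varepsilon\to0$,*
$$\Gamma_r(\lambda,\varepsilon)=\Theta\big((\ln 1/\varepsilon)^{1-r}\big).$$

*The lower bounds are attained by binary classification problems with finitely many models. In these problems, the stated gain persists at every inverse temperature $\mu\ge\lambda$.*

**The quadratic dependence on $\lambda$:** The derivative at $\lambda=1$ might suggest a gain linear in $\lambda$. Part (a) has two factors of $\lambda$, and they arise separately. First, cooling gives an advantage of about $\lambda\varepsilon$ nats per sample to models that fit exactly. This is enough to move the posterior to a family that hedges on a fraction of order $\lambda\varepsilon$ of the test points. Second, each such point costs the cold marginal likelihood of order $\lambda$ nats, but costs the prediction only a constant.

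The difficulty is to keep the hedging family from winning already at $\lambda=1$, where hedging is cheap. We attach a system of parity equations to the data. It eliminates every model that memorizes too little for the current sample size.

**The role of the tail:** For $r=1$, part (b) gives a CPE bounded away from zero while the training loss tends to zero, at any fixed $\lambda>1$. So the quantitative form of the underfitting principle is false without a tail condition. A bounded second moment restores it, but only at the rate $1/\ln(1/\varepsilon)$.

**The role of the window and of the floor:** Zhang et al. (2023, Proposition 3) show that the CPE requires a training loss above the minimum over the model class. One might hope to use this gap in place of $\varepsilon_N$, or to bound the gain at a single sample size. Both statements are false.

**Proposition 5.** *Fix $\lambda>1$.*

*(a) Let $0<\varepsilon\le\frac12$ and $\kappa=(\lambda-1)\varepsilon\le\frac12$. There are problems with $\varepsilon_N\le\varepsilon$ and $\ell^\lambda\le\ln2$ for which*
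$$\mathrm{CPE}_N(\lambda)\to\frac{2\kappa\ln2}{\ln2+\kappa},\qquad \max_{N\le n<2N}\mathbb E\big[B(p_n^1)-B(p_n^\lambda)\big]\to\ln2 .$$

*(b) There are problems with $\ell^\lambda\le\lambda\ln2$ and $\mathbb E[\hat G(p_n^1,D_n)-\min_\theta\hat L(D_n,\theta)]\le n^{-1/2}$ for which*
$$\mathrm{CPE}_N(\lambda)\to\ln\cosh\frac{(\lambda-1)\ln2}{2}>0 .$$

**Insight 2.** With bounded test losses, the worst-case gain is of order $\varepsilon(1-T)/T^2$. At temperatures $T\gg\sqrt\varepsilon$, no misspecification of the prior or the likelihood produces a substantial average CPE. At $T\asymp\sqrt\varepsilon$, some misspecification does.

## 5 Data augmentation (DA) and the CPE

Let $g_1,\dots,g_K$ be transformations that preserve $\nu$. Standard DA replaces the empirical loss by
$$\hat L_{\rm DA}(D_n,\theta)=-\frac1{nK}\sum_{i\le n}\sum_{k\le K}\ln p(y_i|g_k(x_i),\theta).$$
It uses the posterior $p^\lambda_{n,\rm DA}\propto e^{-n\lambda\hat L_{\rm DA}}\pi$ and predicts with the original likelihood. Zhang et al. (2023) explain the CPE under DA by the underfitting that DA induces. The next result, proved in Appendix C, shows that underfitting does not control its size.

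**Theorem 6.** *Let $\lambda>1$, $0<\varepsilon\le\frac12$, $(\lambda-1)\varepsilon\le1$ and $K\ge6$. There are binary classification problems, exactly invariant under a group of $K$ transformations, with the following properties.*

*With or without DA, and at every temperature, the corresponding training loss is at most $\varepsilon$ and the predictive loss at every test point is at most $\ln2$. As $N\to\infty$, uniformly in $N\le n<2N$, the expected Bayes losses are:*

| | $\mu=1$ | every $\mu\ge\lambda$ |
|---|---|---|
| without DA | $\ln2-o(1)$ | $\ln2-o(1)$ |
| with DA | $\ln2-o(1)$ | at most $(\ln4)/K+o(1)$ |

Without DA, the posterior compares families of models by their marginal likelihood, which accumulates their test losses. Families that stay nearly tied therefore predict almost equally well. With DA, the posterior compares the probabilities of fitting *all* $K$ copies of a point, while the test asks about *one* copy. Two families can then be tied and predict very differently, and an arbitrarily small difference in training loss decides between them.

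**Related work on the data augmentation argument.** Kapoor et al. (2022) and Bachmann et al. (2022) view cooling as a correction to the weight given to augmented data. Theorem 6 exhibits a mechanism that operates even when all the augmented data are already fitted. Nabarro et al. (2022) construct proper likelihoods by averaging probabilities or logits over the transformations, and find that the CPE persists. Theorem 3 applies to these likelihoods whenever they are also used for prediction. Proper and improper DA can therefore both show a CPE, but only the proper kind must obey (2).

## 6 Conclusions

The link between underfitting and the CPE holds as a finite-sample inequality for every classification model and at every temperature. Its worst-case rate is $\varepsilon(1-T)/T^2$ for bounded test losses and logarithmic under moment conditions. It fails under a first-moment condition alone, and under standard DA.

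Our results concern exact likelihood tempering and the log-loss. The constants are not optimized. The lower bounds use constructed priors, so they do not show that common networks attain the worst case. It remains open whether the gap in Proposition 5(b) controls the CPE when the loss of every individual model is uniformly bounded.

## References

- Aitchison, L. (2021). A statistical theory of cold posteriors in deep neural networks. *ICLR*.
- Bachmann, G., Noci, L., Hofmann, T. (2022). How tempering fixes data augmentation in Bayesian neural networks. *ICML*.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS.
- Cheng, J., Odgers, J., Fortuin, V. (2026). Prior choice and the cold posterior effect in practical Bayesian neural networks. arXiv:2611.38844.
- Dawid, A. P. (1984). Statistical theory: the prequential approach. *JRSS A*.
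- Fortuin, V., et al. (2022). Bayesian neural network priors revisited. *ICLR*.
- Grünwald, P. (2012). The safe Bayesian: learning the learning rate via the mixability gap. *ALT*.
- Grünwald, P., Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*.
- Haussler, D., Littlestone, N., Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- Izmailov, P., Vikram, S., Hoffman, M., Wilson, A. G. (2021). What are Bayesian neural network posteriors really like? *ICML*.
- Kapoor, S., Maddox, W., Izmailov, P., Wilson, A. G. (2022). On uncertainty, tempering, and data augmentation in Bayesian classification. *NeurIPS*.
- McLatchie, Y., Fong, E., Frazier, D., Knoblauch, J. (2025). Predictive performance of power posteriors. *Biometrika*.
- Nabarro, S., et al. (2022). Data augmentation in Bayesian neural networks and the cold posterior effect. *UAI*.
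- Noci, L., et al. (2021). Disentangling the roles of curation, data-augmentation and the prior in the cold posterior effect. *NeurIPS*.
- Rivasplata, O., Kuzborskij, I., Szepesvári, C., Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. *NeurIPS*.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Wenzel, F., et al. (2020). How good is the Bayes posterior in deep neural networks really? *ICML*.
- Zhang, Y., Wu, Y.-S., Ortega, L. A., Masegosa, A. R. (2023). If there is no underfitting, there is no Cold Posterior Effect. arXiv:2310.01189.
- Zhang, Y., Wu, Y.-S., Ortega, L. A., Masegosa, A. R. (2024). The cold posterior effect indicates underfitting, and cold posteriors represent a fully Bayesian method to mitigate it. *TMLR*.

## A Proofs for Section 3

We first compare the two marginal likelihoods, and then prove Theorems 2 and 3.

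Restricting the prior to a set $\{L\le C\}$ of positive mass and applying Jensen's inequality gives $0\le\mathbb E[-\ln Z_n(\lambda)]<\infty$. So all normalizers are almost surely positive, and by (1) the logarithms below are integrable.

Put $A_n=\ln Z_n(1)-\ln Z_n(\lambda)$. Since $e^{-A_n}=\mathbb E_{p_n^1}[e^{-(\lambda-1)n\hat L(D_n,\theta)}]$, Jensen's inequality gives
$$0\le A_n\le(\lambda-1)\,n\,\hat G(p_n^1,D_n).\tag{3}$$

### A.1 Proof of Theorem 2

Fix $k\ge0$ and draw $n+k$ points. For $S\subseteq[n+k]$ with $|S|=k$, define
$$X_S=\int\prod_{i\notin S}f_\theta(z_i)^\lambda\prod_{i\in S}\big(f_\theta(z_i)-f_\theta(z_i)^\lambda\big)\,\pi(d\theta),\qquad V_S=\int\prod_{i\notin S}f_\theta(z_i)\,\pi(d\theta).$$
Write each factor in $Z_{n+k}(1)$ as $f^\lambda+(f-f^\lambda)$ and expand the product. All terms are nonnegative, so $\sum_{|S|=k}X_S\le Z_{n+k}(1)$. Also $Z_{n+k}(1)\le V_S$ for every $S$, because $f\le1$. Hence
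$$\sum_{|S|=k}X_S/V_S\le1 .$$

By exchangeability, the $\binom{n+k}{k}$ summands have the same expectation. Take $S=\{n+1,\dots,n+k\}$, for which $V_S=Z_n(1)$. With $u(\theta)=\mathbb E_\nu[f_\theta-f_\theta^\lambda]$, independence and Jensen's inequality give
$$\mathbb E[X_S\mid D_n]=Z_n(\lambda)\,\mathbb E_{p_n^\lambda}[u(\theta)^k]\ge Z_n(\lambda)\,I_n^k .$$
Therefore
$$\binom{n+k}{k}\,\mathbb E\big[e^{-A_n}I_n^k\big]\le1\qquad\text{for every }k\ge0 .$$
Multiply by $2^{-k}$ and sum over $k$. The negative binomial series gives
$$\mathbb E\big[e^{-A_n}(1-I_n/2)^{-(n+1)}\big]\le2 .$$
The first claim follows from (3) and $(1-x)^{-1}\ge e^x$. The second follows by Markov's inequality. ∎

Applying Jensen's inequality to the first claim also gives, for $N\le n\le2N$,
$$\mathbb E[I_n]\le2\big((\lambda-1)\varepsilon_N+1/N\big).\tag{4}$$

### A.2 Proof of Theorem 3

Write $q_n$ and $m_n$ for their values at $z_{n+1}$. We have
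$$\mathbb E[B(p_n^1)]=\mathbb E\ln\frac{Z_n(1)}{Z_{n+1}(1)},\qquad \mathbb E[B(p_n^\lambda)]=\mathbb E\ln\frac{Z_n(\lambda)}{Z_{n+1}(\lambda)}-\mathbb E\ln\frac{q_n}{m_n}.$$
Subtracting and summing over the window gives
$$\mathrm{CPE}_N(\lambda)=\frac{\mathbb E[A_N]-\mathbb E[A_{2N}]}{N}+\frac1N\sum_{n=N}^{2N-1}\mathbb E\ln\frac{q_n}{m_n}.\tag{5}$$
By (3), the first term lies between $-2(\lambda-1)\varepsilon_N$ and $(\lambda-1)\varepsilon_N$. By (1), the quantity $x=\ln(q_n/m_n)$ satisfies $0\le x\le(\lambda-1)\ln(1/q_n)$. This proves the lower bound.

If $q_n\ge e^{-t}$, then $x\le(\lambda-1)t$, and
$$q_n-m_n=q_n(1-e^{-x})\ge\frac{e^{-t}x}{1+x}\ge\frac{e^{-t}x}{1+(\lambda-1)t}.$$
In all cases, therefore,
$$x\le e^t\big(1+(\lambda-1)t\big)(q_n-m_n)+(\lambda-1)\ln(1/q_n)\,\mathbf 1\{q_n<e^{-t}\}.$$
Insert this in (5), and use $\mathbb E[q_n-m_n]=\mathbb E[I_n]$ together with (4). This gives (2). ∎

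## B Proofs for Section 4

We set up a common building block, prove Proposition 5, give the main construction, and deduce Theorem 4.

In all examples the true label is $1$, so a model is a function $f_\theta:\mathcal X\to[0,1]$. All spaces are finite, and priors are specified by unnormalized weights. By continuity, the values $0$ and $1$ can be moved into $(0,1)$ with an arbitrarily small change in the posterior training and test losses.

Every input carries a *tag* $\omega$, uniform on $[2^N]$ and independent of its other coordinates. The first $2N$ tags are distinct except with probability at most $2N^22^{-N}$.

The *memorizer* $\mathcal M(s,c)$ is the law of the model $f(x)=c\,\xi_\omega$, where the $\xi_\omega$ are independent Bernoulli$(s)$ variables. On $n$ distinct tags, its marginal likelihood at inverse temperature $\mu$ is $(sc^\mu)^n$. Its posterior predicts $sc$ on a new tag and $c$ on an old one. Priors built from independent random classifiers also underlie the counterexample of Grünwald and Langford (2007).

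### B.1 Proof of Proposition 5

**(a)** Give weight $1$ to $\mathcal M(e^\varepsilon/2,e^{-\varepsilon})$ and weight $2^{-2N}$ to the model $f\equiv1$. Every model with positive likelihood has training loss at most $\varepsilon$, and every posterior prediction is at least $1/2$.

With distinct tags, the posterior odds of $f\equiv1$ are $2^{n-2N}e^{(\mu-1)\varepsilon n}$. Let $n/N\to\tau\in[1,2)$ and put $\tau_*=2\ln2/(\ln2+\kappa)\in(1,2)$. At $\mu=1$ the expected test loss tends to $\ln2$. At $\mu=\lambda$ it tends to $\ln2$ if $\tau<\tau_*$ and to $0$ if $\tau>\tau_*$. By bounded convergence,
$$\mathrm{CPE}_N(\lambda)\to(2-\tau_*)\ln2=\frac{2\kappa\ln2}{\ln2+\kappa}.$$
For $\tau>\tau_*$ the gain tends to $\ln 2$, and it does so for every $\mu\ge\lambda$.

**(b)** Add a fair bit $\chi$ to the input, and use two families $j\in\{0,1\}$ of equal weight. In family $j$, set $f(x)=1/2$ if $\chi=j$ and $f(x)=\xi_\omega$ otherwise, with independent $\xi_\omega\sim\text{Bernoulli}(2^{-\lambda})$. Every posterior prediction is at least $2^{-\lambda}$.

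Let $n_j$ count the training points with $\chi=j$. A model of family $j$ with positive likelihood has training loss $n_j\ln2/n$. The expected gap to the minimum is thus at most $\mathbb E|n_0-n_1|/n\le n^{-1/2}$.

With distinct tags, family $j$ has marginal likelihood $2^{-\mu n_j-\lambda(n-n_j)}$. At $\mu=\lambda$ the families tie, and the prediction is $(2^{-1}+2^{-\lambda})/2$. At $\mu=1$ their log-odds $(\lambda-1)(n_0-n_1)\ln2$ tend to infinity in absolute value, in probability. The expected test loss therefore tends to $\frac{1+\lambda}2\ln2$. Subtracting the two losses gives the claim. ∎

### B.2 The main construction

Put $\gamma=e^{-1}-e^{-2}>0.232$.

**Proposition 7.** *Fix $\lambda>1$, $0<\varepsilon\le\frac12$, $0<\delta\le1$ and $0<a\le U$. Put $\eta=2e^{U-\lambda a}$, and assume that*
$$\eta\le1,\qquad \delta\,(U\eta+e^{-a/2})<(\lambda-1)\varepsilon.\tag{6}$$
*For all large $N$ there is a problem with $\varepsilon_N\le\varepsilon$ such that, uniformly in $\mu\ge\lambda$:*

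1. *$\mathrm{CPE}_N(\mu)\ge\delta\,[\gamma(U-a)-\eta]-o(1)$.*
2. *Always $\ell^\mu\le2N^2$. Outside an event whose probability decays faster than every power of $N$,*
$$\ell^\mu\le\ln2+\max(a,\eta)\mathbf 1_E+o(1),$$
*where $E$ is an event of probability at most $\delta$.*

*Proof.* Choose $\varepsilon'<\varepsilon$ and $h$ such that
$$\delta(U\eta+e^{-a/2})<h<(\lambda-1)\varepsilon'.\tag{7}$$
Let $M=\lfloor\delta N\rfloor$. An input is $x=(j,v,b,\omega)$, with independent coordinates. The *cell* $j$ equals each of $1,\dots,M$ with probability $1/N$, and equals $0$ otherwise. The vector $v\in\mathbb F_2^{3N}$ and the bit $b\in\mathbb F_2$ are uniform. Define
$$d(k)=\Big\lfloor-N\ln\max\{1-k/M-\eta,\ e^{-3}\}\Big\rfloor\in\{0,\dots,3N\},\qquad \phi(\tau)=\delta U(1-e^{-\tau}).$$

The prior has three parts.

* **Hedging models.** For $S\subseteq[M]$ and $w\in\mathbb F_2^{d(|S|)}$, give weight $e^{-U|S|}2^{-d(|S|)}$ to
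$$f_{S,w}(x)=\mathbf 1\{\langle w,v_{1:d(|S|)}\rangle=b\}\cdot c_S(j),\qquad c_S(j)=\begin{cases}1,&j\in S\cup\{0\},\\ e^{-a},&\text{otherwise.}\end{cases}$$
* **Memorizers.** For $\sigma\in\{1,1+\frac1N,\dots,2\}$, give weight $\exp\{N[h-\phi(\sigma)+\sigma\phi'(\sigma)]\}$ to $\mathcal M\big(\frac12e^{\varepsilon'-\phi'(\sigma)},e^{-\varepsilon'}\big)$.
* **The constant model** $f\equiv1$, with weight $e^{-N^2}$.

Write $Z_n^{H}(\mu)$ and $Z_n^{\mathcal M}(\mu)$ for the contributions of the first two parts to $Z_n(\mu)$.

For all data and all $\mu$, we have $e^{-N^2}\le Z_n(\mu)\le e^{O(N)}$. By (1), it follows that $\ell^\mu\le\ln(Z_n(\mu)/Z_{n+1}(\mu))\le2N^2$ for $\mu\ge1$ and large $N$.

Below, $\tau=n/N$ and $Y_n=2^{-n}e^{-N\phi(\tau)}$. All error terms are uniform in $n$.

**Step 1: a good event.** Let $\Delta=\lceil N^{2/3}\rceil$. Let $n_j$ be the number of points of $D_n$ in cell $j$. Call $j\in[M]$ *seen* if $n_j>0$, and let $k_n$ be the number of seen cells. Let $\mathcal G$ be the event that the first $2N$ tags are distinct and that, for all $N\le n\le2N$:

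* $|k_n-M(1-e^{-\tau})|\le\Delta$;
* the vectors $(v_i)_{1:n+\Delta}$, $i\le n$, are linearly independent;
* the equations $\langle w,(v_i)_{1:n-\Delta}\rangle=b_i$, $i\le n$, have no solution.

Changing one input changes $k_n$ by at most one, and $\mathbb E k_n=M(1-e^{-\tau})+O(1)$. By McDiarmid's inequality, the first condition fails with probability $e^{-\Omega(N^{1/3})}$. Each of the other two fails with probability at most $2^{-\Delta}$, by a union bound over linear combinations or over $w$. Hence $\mathbb P(\mathcal G^c)$ decays faster than every power of $N$. We work on $\mathcal G$ in Steps 2–4.

Let $P_n(d)$ be the fraction of $w\in\mathbb F_2^d$ that solve the first $n$ equations. On $\mathcal G$,
$$P_n(d)=2^{-n}\ \text{ if }d\ge n+\Delta,\qquad P_n(d)=0\ \text{ if }d\le n-\Delta,\qquad P_n(d)\le2^{2\Delta-n}\ \text{ for all }d.\tag{8}$$
For the last two statements, pad solutions with zeros, and note that there are exactly $2^\Delta$ solutions in dimension $n+\Delta$. Summing over $w$ gives
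$$Z_n^H(\mu)=\sum_S\Lambda_\mu(S)\,P_n(d(|S|)),\qquad \Lambda_\mu(S)=\exp\Big\{-U|S|-\mu a\sum_{j\in[M]\setminus S}n_j\Big\}.$$

**Step 2: the memorizers.** Direct substitution gives
$$Z_n^{\mathcal M}(\mu)=2^{-n}e^{Nh-(\mu-1)\varepsilon'n}\sum_\sigma e^{-N[\phi(\sigma)+(\tau-\sigma)\phi'(\sigma)]}.$$
Since $\phi$ is concave, each bracket is at least $\phi(\tau)$, with equality at $\sigma=\tau$. There are $N+1$ terms, so
$$Z_n^{\mathcal M}(\mu)=Y_n\exp\{Nh-(\mu-1)\varepsilon'n+o(N)\}.\tag{9}$$

**Step 3: the Bayesian posterior selects the memorizers.** By (8), a set $S$ contributes to $Z_n^H$ only if $d(|S|)>n-\Delta$. This forces $1-|S|/M-\eta<e^{-\tau+\Delta/N}$, and hence $|S|\ge k_n-\eta M-O(\Delta)$. For such $S$,
$$e^{-(U-a/2)|S|}\le e^{-(U-a/2)k_n+U\eta M+O(\Delta)}.$$
The remaining factor of $\Lambda_1(S)$ can be summed over all subsets:
$$\sum_S e^{-a|S|/2-a\sum_{j\in[M]\setminus S}n_j}=\prod_{j\in[M]}\big(e^{-a/2}+e^{-an_j}\big)\le e^{-ak_n/2}(1+e^{-a/2})^M .$$
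Combining these bounds with (8) and $Uk_n=N\phi(\tau)+o(N)$ gives
$$Z_n^H(1)\le Y_n\exp\{N\delta(U\eta+e^{-a/2})+o(N)\}.$$
By (7) and (9), the Bayesian posterior gives mass $1-e^{-\Omega(N)}$ to the memorizers, and $Z_n(1)=Y_ne^{Nh+o(N)}$.

Memorizers with positive likelihood have training loss $\varepsilon'$. Every other model with positive likelihood has training loss at most $a$. Therefore $\varepsilon_N\le\varepsilon'+o(1)\le\varepsilon$ for large $N$. Telescoping, and using $\mathbb P(\mathcal G^c)=o(N^{-2})$, we also get
$$\frac1N\sum_{n=N}^{2N-1}\mathbb E[B(p_n^1)]=\frac1N\,\mathbb E\ln\frac{Z_N(1)}{Z_{2N}(1)}=\ln2+\gamma\delta U+o(1).\tag{10}$$

**Step 4: cold posteriors select the hedging models.** Let $\mu\ge\lambda$ and $n<2N$. Put $\Sigma=\sum_S\Lambda_\mu(S)$, and let $Q=\Lambda_\mu/\Sigma$. Under $Q$, the cells belong to $S$ independently. A seen cell is absent from $S$ with probability at most $e^{U-\lambda a}=\eta/2$.

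Call $S$ *large* if $|S|\ge k_n-2\eta M/3$. By Hoeffding's inequality, $Q(S\text{ is not large})\le e^{-\eta^2M/18}$. For large $S$ and large $N$,
$$1-|S|/M-\eta\le e^{-\tau}-\eta/4\le e^{-\tau-\eta/4}.$$
Since $\tau+\eta/4<3$, this gives $d(|S|)\ge n+\eta N/4-1\ge n+1+\Delta$. By (8), large sets have $P_n=2^{-n}$ and $P_{n+1}=2^{-n-1}$. The other sets are negligible, because $2^{2\Delta}e^{-\eta^2M/18}\to0$. Thus
$$Z_n^H(\mu)=(1+o(1))\,2^{-n}\Sigma\ge Y_ne^{-o(N)},$$
where the inequality keeps only the term of $\Sigma$ in which $S$ is the set of seen cells.

By (7) and (9), the other two parts of the prior are negligible in comparison. So $Z_n(\mu)=(1+o(1))2^{-n}\Sigma$.

Let $j$ be the cell of $x_{n+1}$. Keeping only the large sets in the prediction gives
$$\mathbb E_{p_n^\mu}[f_\theta(x_{n+1})]\ge\big(\tfrac12-o(1)\big)\big(\mathbb E_Q[c_S(j)]-e^{-\eta^2M/18}\big).$$
The expectation $\mathbb E_Q[c_S(j)]$ equals $1$ if $j=0$. It is at least $1-\eta/2\ge e^{-\eta}$ if $j$ is seen, and at least $e^{-a}$ otherwise. Hence, on $\mathcal G$,
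$$\ell^\mu\le\ln2+a\,\mathbf 1\{j\in[M]\text{ is unseen}\}+\eta\,\mathbf 1\{j\in[M]\text{ is seen}\}+o(1).\tag{11}$$

**Step 5: conclusion.** Inequality (11) proves claim 2 with $E=\{j\ne0\}$.

The probability of an unseen cell is $(M/N)(1-1/N)^n$. Its average over the window tends to $\delta\int_1^2e^{-\tau}d\tau=\gamma\delta$. The probability of a seen cell is at most $\delta$, and $\mathcal G^c$ contributes $o(1)$. So
$$\mathbb E[\ell^\mu]\le\ln2+\gamma\delta a+\delta\eta+o(1).$$
Subtracting this from (10) proves claim 1. ∎

### B.3 Proof of Theorem 4

**(a), upper bound.** Take $t=2$ in (2) and let $N\to\infty$:
$$\Gamma_\infty\le(\lambda-1)\varepsilon\,\big[2+2e^2(2\lambda-1)\big]\le30\,\lambda(\lambda-1)\varepsilon .$$

**(a), lower bound.** If $\lambda\le6$, Proposition 5(a) gives a limiting gain of at least $(\lambda-1)\varepsilon\ge\lambda(\lambda-1)\varepsilon/6$.

If $\lambda>6$, apply Proposition 7 with $a=1$, $U=\lambda/2$ and $\delta=(\lambda-1)\varepsilon$. Then $\eta=2e^{-\lambda/2}<0.1$, and
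$$U\eta+e^{-a/2}\le6e^{-3}+e^{-1/2}<1,$$
so (6) holds. Since $\ln2+1<2$, claim 2 gives $\mathbb E[\ell^\lambda\mathbf 1\{\ell^\lambda>2\}]\to0$. By claim 1, the gain is asymptotically at least
$$\delta\,[\gamma(\lambda/2-1)-0.1]\ge\delta\lambda\,(\gamma/3-1/60)\ge\delta\lambda/20 .$$

**(b), upper bound.** The moment condition gives $\mathbb E[\ell^\lambda\mathbf 1\{\ell^\lambda>t\}]\le t^{1-r}$. Take $t=\frac12\ln(1/\varepsilon)$ in (2). As $N\to\infty$, the other terms are $O(\sqrt\varepsilon\ln(1/\varepsilon))$, which is of smaller order.

**(b), lower bound.** Apply Proposition 7 with
$$a=\frac{4\ln(1/\varepsilon)}{\min(1,\lambda-1)},\qquad U=\frac{\lambda+1}{2}\,a,\qquad \delta=\frac{1}{4(a+1)^r}.$$
Then $\eta\le2\varepsilon^2$ and $e^{-a/2}\le\varepsilon^2$, so (6) holds for small $\varepsilon$. Claim 2 gives, for large $N$,
$$\mathbb E[(\ell^\lambda)^r]\le(\ln2)^r+\delta(a+1)^r+o(1)\le1 .$$
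By claim 1, the gain is asymptotically at least $\delta\,[\gamma(\lambda-1)a/2-\eta]$, which is of order $(\ln1/\varepsilon)^{1-r}$.

In each construction, the lower bound holds for every $\mu\ge\lambda$. ∎

## C Proofs for Section 5

*Proof of Theorem 6.* Let $x=(\omega,i)$ be uniform on $[2^N]\times\mathbb Z_K$, with label $1$. The group $\mathbb Z_K$ acts by shifting $i$, and it preserves $\nu$. Put $\beta=\frac12e^{-(\lambda-1)\varepsilon/2}\ge\frac14$. The prior consists of three families:

* $\mathcal F_0$, of weight $1$, in which the values $f(\omega,i)$ are independent Bernoulli$(1/2)$;
* $\mathcal F_1=\mathcal M(e^\varepsilon/2,e^{-\varepsilon})$, of weight $2^{-3N}$, whose models ignore $i$;
* $\mathcal F_2$, of weight $2^{-3N}$, in which the values $f(\omega,i)$ are independent Bernoulli$(\beta^{1/K})$.

Every nonzero value of a model is at least $e^{-\varepsilon}$. So every posterior has training loss at most $\varepsilon$, with or without DA.

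On a new tag, the three families predict $1/2$, $1/2$ and $\beta^{1/K}\ge4^{-1/K}\ge1/2$. On an old tag they predict at least as much. So every predictive loss is at most $\ln2$. Repeated tags therefore change the expected losses by $o(1)$, and we assume that the tags are distinct.

Without DA, $\mathcal F_0$ contributes $2^{-n}\ge2^{-2N}$ to the normalizer at every temperature. Each other family contributes at most $2^{-3N}$. The prediction is thus $1/2+o(1)$, which gives the first row of the table.

With DA, the three contributions at inverse temperature $\mu$ are
$$2^{-Kn},\qquad 2^{-3N-n}e^{-(\mu-1)\varepsilon n},\qquad 2^{-3N-n}e^{-(\lambda-1)\varepsilon n/2}.$$
The third is at least $2^{-5n}$, so the first is negligible for $K\ge6$.

At $\mu=1$, the second exceeds the third by the factor $e^{(\lambda-1)\varepsilon n/2}$, and the prediction is $1/2+o(1)$. For $\mu\ge\lambda$, the third exceeds the second by at least the same factor, and the prediction is $\beta^{1/K}-o(1)\ge4^{-1/K}-o(1)$. This gives the second row. ∎
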